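# ARBITRARILY MANY GLOBAL MINIMA FOR NON-CONVEX ROUGH POTENTIALS VIA A TWO-FUNCTION MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

We use a two-function minimax theorem to study how many global minima the Dirichlet energy of $-\Delta u+W'(u)=h$ can have as $h$ varies. Let $W'$ be subcritical and satisfy a one-sided non-resonance condition. If $W(t)+\lambda_1t^2/2$ is not convex and $W\notin C^{2,\alpha}_{loc}$ for some $\alpha<1$, then, for every $N$, each dense convex subset of $L^2$ contains an $h$ with at least $N$ global minima. This replaces "two" by any number in a theorem of Ricceri on the logistic equation. In dimension at most three, if $W'$ is also strongly increasing up to a bounded error, the same conclusion holds for all large multiples of $W$ as soon as $W$ is neither convex nor $C^\infty$.

*AMS 2010 Subject Classification:* 49K35; 90C47; 35J20

*Keywords:* minimax, global minimum points, multiplicity, semilinear elliptic equations

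## 1. Introduction and statement of the main results

Given non-empty sets $X,Y$ and a function $\Psi:X\times Y\to\mathbb R$, we write
$$\Psi_*=\sup_{y\in Y}\inf_{x\in X}\Psi(x,y),\qquad \Psi^*=\inf_{x\in X}\sup_{y\in Y}\Psi(x,y).$$
Suppose that $Y$ is convex and that $\Psi$ is lower semicontinuous and inf-compact in $x$, and continuous and quasi-concave in $y$. Ricceri ([6], [7]) showed that if $\Psi_*<\Psi^*$, then some $\Psi(\cdot,y)$ has two global minimum points. For intervals, Naselli ([4]) distributed the hypotheses between two functions.

**Theorem 1.1.** *Let $X$ be a topological space, $Y$ a real interval, and let $f,g:X\times Y\to\mathbb R$ be such that:*

*H1) $f\le g$;*

*H2) $g$ is lower semicontinuous in $X\times Y$;*

*H3) each $g(x,\cdot)$ is continuous;*

*H4) each $f(\cdot,y)$ is lower semicontinuous and inf-compact;*

*H5) each $f(x,\cdot)$ is quasi-concave.*

*If each $g(\cdot,y)$ has a unique global minimum point, then $f^*\le g_*$.*

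A main use of such theorems is to produce energy functionals with several global minima. Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain and $\lambda_1$ its first Dirichlet eigenvalue. Let $W\in C^1(\mathbb R)$ satisfy:

W1) $|W'(t)|\le C(1+|t|^q)$, where $q\ge1$, and $q<\frac{n+2}{n-2}$ if $n\ge3$;

W2) there are $\mu<\lambda_1$ and $C\geq 0$ such that $W'(t)-W'(s)\ge-\mu(t-s)-C$ whenever $s<t$.

Condition W2) holds, for instance, if $W'$ is a bounded perturbation of a non-decreasing function. For $h\in L^2(\Omega)$, the functional
$$J_h(u)=\int_\Omega\Big(\frac12|\nabla u|^2+W(u)-hu\Big)dx$$
attains its infimum on $H^1_0(\Omega)$, and its global minimum points are weak solutions of $-\Delta u+W'(u)=h$. The following application of the minimax method is due to Ricceri ([8]).

**Theorem 1.2.** *Let $W'(t)=-\lambda(t^+-(t^+)^q)$, with $q>1$ as in W1) and $\lambda>\lambda_1$. Then every convex set $S\subseteq L^\infty(\Omega)$ dense in $L^2(\Omega)$ contains an $h$ such that $J_h$ has at least three critical points, two of which are global minimum points.*

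The number two recurs throughout this theory (see the overview in [7]). Our purpose is to show that, for a large class of potentials, it can be replaced by any number.

We say that $W$ has *property (M)* if, for every $N\in\mathbb N$ and every convex set $S$ dense in $L^2(\Omega)$, there is $h\in S$ such that $J_h$ has at least $N$ global minimum points. We say that $W$ is *$m$-rough* if $|\xi|^m\,\widehat{\zeta W}(\xi)$ is unbounded for some $\zeta\in C_c^\infty(\mathbb R)$. By Fourier inversion, $W$ is $4$-rough if $W\notin C^{2,\alpha}_{loc}(\mathbb R)$ for some $\alpha\in(0,1)$, and it is $m$-rough for all large $m$ if $W\notin C^\infty(\mathbb R)$.

**Theorem 1.3.** *Let $W$ satisfy W1), W2) and be $4$-rough. If $W(t)+\frac{\lambda_1}2t^2$ is not convex, then $W$ has property (M).*

The potential in Theorem 1.2 is not $C^2$ and satisfies these assumptions. So, with no change in its hypotheses, that theorem holds with any number of global minima.

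If $W(t)+\frac{\lambda_1}2t^2$ is convex, then so is $J_h$. We thus obtain a dichotomy for $4$-rough potentials satisfying W1), W2): either every $J_h$ has exactly one global minimum point, or there is no finite bound on their number.

For large multiples of the potential, any failure of smoothness is enough, under two further restrictions.

**Theorem 1.4.** *Let $n\le3$, and let $W$ satisfy W1) and W2) with $\mu<0$. If $W$ is neither convex nor of class $C^\infty$, then $\lambda W$ has property (M) for every sufficiently large $\lambda$.*

The next result shows that the exponent $4$ in Theorem 1.3 cannot be increased, because for $3<p<4$ the function $|t|^p$ is $m$-rough for all $m>p+1$. For $p=4$, results of this kind are known ([1]).

**Theorem 1.5.** *Let $\Omega=(0,\pi)$, $3<p\le4$ and $W(t)=\lambda\big(\frac1p|t|^p-\frac12t^2\big)$. If $\lambda>\lambda_1$ is close enough to $\lambda_1$, then every $J_h$ has at most two global minimum points.*

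For example, consider $-u''=\lambda(u-|u|^{p-2}u)+h$ on $(0,\pi)$. If $2<p<3$, the number of global minima is unbounded for every $\lambda>\lambda_1$. If $3<p<4$, it is at most two for $\lambda$ near $\lambda_1$, and unbounded for every large $\lambda$.

Our tool is the following form of Theorem 1.1, which we prove by the classical argument of Knaster, Kuratowski and Mazurkiewicz ([3]). The case $k=1$ is the extension asked for in Remark 1.6 of [4].

**Theorem 1.6.** *Let $X$ be a topological space, $Y$ a non-empty convex set in a topological vector space, and let $f,g$ satisfy H1)–H5). If each $g(\cdot,y)$ has at most $k$ global minimum points, then*
$$\inf_{x_1,\dots,x_k\in X}\ \sup_{y\in Y}\ \min_{1\le l\le k}f(x_l,y)\le g_*.$$

To apply it, we write $u=a+v$, where $a$ oscillates rapidly. In the limit, $W$ is replaced by an average of its translates with respect to the Young measure of $a$. The limit energy is affine in that measure, whereas the true energy need not be quasi-concave in the parameters. This is why two functions are used.

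Translating the unknown in order to average a nonlinearity is a device from the study of pendulum-type equations with many periodic solutions ([5], [2]). There the linear part has a kernel from the outset. Here a degenerate global minimum has to be created first, and $N$ energy levels must then be made exactly equal.

**Remark 1.7.** We do not know whether Theorem 1.4 holds for $n\ge4$, nor whether the potential of Theorem 1.5 with $p=3$ has property (M) for every $\lambda>\lambda_1$.

## 2. Proof of Theorem 1.6

By H1), H2) and H4), each $g(\cdot,y)$ attains its infimum. Suppose that the conclusion fails, so that $r=g_*$ is finite. Let $X^+$ be the Alexandroff one-point extension of $X$. The sets
$$U_y=X^+\setminus\{x\in X:f(x,y)\le r\}$$
are open by H4), and their powers $U_y^k$ cover the compact space $(X^+)^k$. Hence there are $y_1,\dots,y_d\in Y$ such that every subset of $X$ with at most $k$ points lies in some $U_{y_l}$.

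For $t$ in the standard simplex $\Sigma\subset\mathbb R^d$, put $\pi(t)=\sum t_ly_l$, and let $M(t)$ be the set of global minimum points of $g(\cdot,\pi(t))$. The function $t\mapsto\inf_Xg(\cdot,\pi(t))$ is upper semicontinuous by H3). So, by H2), the graph of $M$ is closed. Since projection along a compact factor is a closed map, the sets
$$C_l=\{t\in\Sigma:\ f(x,y_l)\le r\text{ for some }x\in M(t)\}$$
are closed.

If $x\in M(t)$, then $f(x,\pi(t))\le r$. By H5), $f(x,y_l)\le r$ for some $l$ with $t_l>0$. Thus every face of $\Sigma$ is covered by the sets $C_l$ corresponding to its vertices. By the lemma of [3], there is $t\in\bigcap_lC_l$. Then $M(t)$ lies in no $U_{y_l}$, a contradiction. ∎

## 3. Proof of Theorem 1.3

We write $H=H^1_0(\Omega)$, $\|v\|=\|\nabla v\|_2$ and $\langle t\rangle=(1+t^2)^{1/2}$. The letters $c,C$ denote positive constants which may change from line to line. Let $\varphi>0$ be the first eigenfunction, with $\|\varphi\|_2=1$, and set
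$$\tau(v)=\int_\Omega v\varphi,\qquad Q(v)=\|v\|^2-\lambda_1\|v\|_2^2.$$
Since $\lambda_1$ is simple, $Q(v)\ge c\|v-\tau(v)\varphi\|^2$.

Fix an even integer $L>q+2$. A smooth probability density $\rho$ on $\mathbb R$ is *admissible* if $\rho(a)\ge c\langle a\rangle^{-L}$ and $|\rho^{(k)}(a)|\le C_k\langle a\rangle^{-L}$ for all $k\ge0$. We put
$$W_\rho(t)=\int_{\mathbb R}W(a+t)\rho(a)\,da,\qquad \widetilde W_\rho(t)=W_\rho(t)-W_\rho(0)-W_\rho'(0)t.$$
These functions are smooth.

**Lemma 3.1.** *Let $V\in C^1(\mathbb R)$ satisfy W1) and W2) with $\mu<0$. Then, with $C$ independent of the admissible density $\rho$,*
$$\widetilde V_\rho(t)\ge\frac{|\mu|}2t^2-C|t|,\qquad V_\rho''\ge|\mu|-C\|\rho'\|_1.\tag{1}$$
*If $V$ is not convex, there is an admissible $\rho$ such that $V_\rho''(0)=0$, $V_\rho''\ge0$ near $0$, and $\widetilde V_\rho(t)>0$ for all $t\ne0$.*

*Proof.* The first inequality follows by integrating W2). The function $V'(t)-|\mu|t$ differs by at most $C$ from the non-decreasing function $\sup_{s\le t}(V'(s)-|\mu|s)$. This gives the second.

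Consider the averages of $V$ with densities proportional to $\langle a/r\rangle^{-L}$, $r>0$. They are real analytic and converge pointwise to $V$ as $r\to0$. So one of them, $V_0$, is not convex. By (1), another one, $V_1$, satisfies $V_1''\ge|\mu|/2$.

Let $t_1$ and $t_2$ be global minimum points of $V_0(t)+Kt$ and $V_0(t)-Kt$ respectively. Take $K$ so large that $(t_1,t_2)$ contains a point where $V_0''<0$. Let $\theta$ be the largest number in $[0,1]$ for which $\overline V=\theta V_0+(1-\theta)V_1$ is convex on $[t_1,t_2]$.

Then $\theta<1$, and $\overline V''$ is positive at $t_1,t_2$ and vanishes at some $\bar t\in(t_1,t_2)$. By analyticity, $\overline V$ is strictly convex on $[t_1,t_2]$. It also lies above its tangent lines at $t_1$ and $t_2$ on all of $\mathbb R$, since $V_0$ and $V_1$ do. Hence it lies strictly above its tangent line at $\bar t$, except at $\bar t$. Translating the density moves $\bar t$ to $0$. ∎

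Let $\rho$ be admissible, $\sigma\in C_c^\infty(\mathbb R)$ with $\int\sigma=0$, and $A\in C^\infty(\overline\Omega)$. If $\rho_x=\rho+A(x)\sigma$ is positive for all $x\in\overline\Omega$, we call
$$R(v)=\int_\Omega\Big(\frac12|\nabla v|^2+\widetilde W_{\rho_x}(v)\Big)dx$$
a *relaxed energy* of $W$. We call it *flat of order $m$* if $R(v)>0$ for $v\neq0$ and there is a curve $v_\tau=\tau\varphi+O(\tau^2)$ in $C^2(\overline\Omega)\cap H$, defined for small $|\tau|$, such that
$$R(v_\tau)=O(|\tau|^m),\qquad R(v)\ge c\|v-v_{\tau(v)}\|^2\quad\text{for }\|v\|\text{ small}.\tag{2}$$

**Proposition 3.2.** *Let $m\ge4$ be an integer and let $W$ satisfy W1), W2). If $W$ is $m$-rough and has a relaxed energy $R$ which is flat of order $m$, then $W$ has property (M).*

*Proof.* Fix $N\ge2$ and a convex set $S$ dense in $L^2(\Omega)$.

*Step 1: an a priori bound.* The quantile function of any positive probability density bounded by some $2\rho_x$ is bounded in absolute value by
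$$\overline Z(\theta)=C\big(\theta(1-\theta)\big)^{-1/(L-1)},\qquad 0<\theta<1.$$
This function belongs to $L^{q+1}(0,1)$. Extend it $1$-periodically. The norms in $L^{q+1}(\Omega)$ of the functions $\overline Z(kx_1)$, $k\in\mathbb N$, are bounded by some $\Lambda$. For $\|a\|_{q+1}\le\Lambda$ and $\|p\|_2\le1$, put
$$G(v;a,p)=\int_\Omega\Big(\frac12|\nabla v|^2+W(a+v)-W_{\rho_x}(0)-W_{\rho_x}'(0)v-pv\Big)dx.$$
By W2), $W(t)\ge-\frac{\mu'}2t^2-C$ for some $\mu'\in(0,\lambda_1)$. So $G\ge c\|v\|^2-C$, uniformly in $a$ and $p$.

Fix a closed ball $X\subset H$ centred at $0$ such that $G>0$ outside $X$ for all these $a,p$. With the weak topology, $X$ is compact and metrizable, and it embeds continuously in $L^{q+1}(\Omega)$.

*Step 2: an oscillating perturbation.* Let $K$ be a Schwartz function such that $\widehat K$ is real, even, supported in $[-1,1]$, and $\sum_{j\in\mathbb Z}\widehat K(\xi-j)=1$. Then, as tempered distributions,
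$$W(t)=\sum_{j\in\mathbb Z}e^{ijt}E_j(t),\qquad E_j=(e^{-ij\,\cdot}\,W)*K.$$
Since $|E_j(t)|\le C\langle t\rangle^{q+1}$, the function $\langle t\rangle^{-L}|E_j(t)|$ attains its maximum $M_j$ at some point $t_j$. Note that $M_{-j}=M_j$.

The spectrum of $E_j$ lies in $[-1,1]$, so $E_j$ is reproduced by convolution with a fixed Schwartz function. Therefore
$$|E_j^{(l)}(t)|\le C_lM_j\langle t\rangle^L\qquad(l\ge0).\tag{3}$$
For $\zeta\in C_c^\infty(\mathbb R)$, this gives $|\widehat{\zeta W}(\xi)|\le C\sum_jM_j\langle\xi-j\rangle^{-m-2}$. As $W$ is $m$-rough, $j^mM_j\to\infty$ along a sequence of integers $j\to+\infty$. From now on, $j\geq 2$ belongs to this sequence.

Choose $\varepsilon_j>0$ so that
$$j^m\varepsilon_j\to\infty,\qquad j^2\varepsilon_j\to0,\qquad\delta_j:=\varepsilon_j/M_j\to0,$$
and set
$$\sigma_j(a)=\frac{\varepsilon_jK(t_j-a)e^{-ija}}{E_j(t_j)},\qquad B_j(t)=\frac{E_j(t_j+t)}{E_j(t_j)}.$$
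Then $\int\sigma_j=0$ and
$$P_j(t):=\int_{\mathbb R}W(a+t)\sigma_j(a)\,da=\varepsilon_je^{ijt}B_j(t),\qquad B_j(0)=1.$$
From (3) and the inequality $\langle s+t\rangle\le2\langle s\rangle\langle t\rangle$ we get, with $C$ independent of $j$,
$$|\sigma_j(a)|\le C\delta_j\langle a\rangle^{-L},\qquad|P_j(t)|\le C\delta_j\langle t\rangle^{q+1},\qquad|B_j(t)|+|B_j'(t)|\le C\langle t\rangle^L.\tag{4}$$

*Step 3: a minimax gap.* Take a non-negative $b\in C_c^\infty(\Omega)$ with $\int b=1$ and $\nabla\varphi\ne0$ on its support. The function $\Phi(s)=\int_\Omega be^{is\varphi}$ satisfies $\Phi(0)=1$ and tends to $0$ at infinity. Choose $s_1,\dots,s_N$ so far apart that, for every $s\in\mathbb R$,
$$|\Phi(s-s_l)|\le\frac1{8N}\quad\text{for all but at most one }l.\tag{5}$$
Let $Y\subset\mathbb R^N$ be the standard simplex, with vertices $y^1,\dots,y^N$. For $y\in Y$, put
$$b_y=-b\sum_{l=1}^Ny_le^{-is_l\varphi},\qquad R_j(v,y)=R(v)+\operatorname{Re}\int_\Omega b_yP_j(v).$$
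We claim that, for large $j$:

a) for every $y\in Y$, one has $\min_XR_j(\cdot,y)\le-\dfrac{3\varepsilon_j}{4N}$;

b) for every $v\in X$, one has $R_j(v,y^l)>-\dfrac{\varepsilon_j}{4N}$ for all but at most one $l$.

First observe that, if $\tau_j\to0$, then
$$\frac1{\varepsilon_j}\int_\Omega be^{-is_l\varphi}P_j(v_{\tau_j})\longrightarrow
\begin{cases}\Phi(s-s_l)&\text{if }j\tau_j\to s\in\mathbb R,\\0&\text{if }|j\tau_j|\to\infty.\end{cases}\tag{6}$$
In the first case, $jv_{\tau_j}\to s\varphi$ and $B_j(v_{\tau_j})\to1$ uniformly. In the second, the phase $jv_{\tau_j}$ equals $j\tau_j(\varphi+o(1))$, with $o(1)$ taken in $C^2$. The amplitude $be^{-is_l\varphi}B_j(v_{\tau_j})$ is bounded in $C^1$, so one integration by parts bounds the expression by $C/|j\tau_j|$.

To prove a), choose $l$ with $y_l\ge1/N$ and take $v=v_{s_l/j}$. Then $R(v)=O(j^{-m})=o(\varepsilon_j)$. By (5) and (6),
$$R_j(v,y)\le\varepsilon_j\Big(-\frac1N+\frac1{8N}+o(1)\Big)$$
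uniformly in $y$.

Suppose that b) fails along a subsequence, at points $u_j\in X$ and for two fixed indices $l\ne l'$. By (4), $R(u_j)\le C\delta_j\to0$. The potential term of $R$ is weakly continuous on $X$, and $R$ is positive away from $0$. Hence $u_j\to0$ weakly, and then strongly.

Put $\tau_j=\tau(u_j)$ and $z_j=u_j-v_{\tau_j}$. For large $j$ we have $|v_{\tau_j}|\le1$. Where $|u_j|\le2$, (4) gives
$$|P_j(u_j)|\le C\varepsilon_j,\qquad|P_j(u_j)-P_j(v_{\tau_j})|\le Cj\varepsilon_j|z_j|.$$
Where $|u_j|>2$, it gives $|P_j(u_j)|+|P_j(v_{\tau_j})|\le C\delta_j|z_j|^{q+1}$. By (2) and the Sobolev inequality,
$$c\|z_j\|^2\le R(u_j)\le C\int_\Omega|P_j(u_j)|\le C\varepsilon_j+C\delta_j\|z_j\|^2.$$
Thus $\|z_j\|^2\le C\varepsilon_j$, and
$$\int_\Omega|P_j(u_j)-P_j(v_{\tau_j})|\le Cj\varepsilon_j^{3/2}+C\delta_j\varepsilon_j=o(\varepsilon_j).$$
Since $R\ge0$, the real part of the left-hand side of (6) is at least $\frac1{4N}-o(1)$ for both $l$ and $l'$. After passing to a subsequence along which $j\tau_j$ has a finite or infinite limit, this contradicts (5) and (6). The claim is proved.

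*Step 4: return to the true energy.* Fix $j$ so large that a) and b) hold and that $|b_y(x)\sigma_j|\le\rho_x/2$ for all $x,y$. Put $\delta=\varepsilon_j/(8N)$. Then
$$\nu_{x,y}=\rho_x+\operatorname{Re}\big(b_y(x)\sigma_j\big)$$
is a positive probability density. Its quantile function $Z(x,y,\theta)$ is smooth in all variables and satisfies $|Z|\le\overline Z(\theta)$. Moreover,
$$\int_0^1W(Z(x,y,\theta)+t)\,d\theta=W_{\rho_x}(t)+\operatorname{Re}\big(b_y(x)P_j(t)\big).\tag{7}$$

Multiply $Z$ by a cut-off function in $C_c^\infty(\Omega\times(0,1))$ with values in $[0,1]$, and extend the product $Z_0$ periodically in $\theta$. Put
$$a_y(x)=Z_0(x,y,kx_1).$$
Then $a_y\in C_c^\infty(\Omega)$, $\|a_y\|_{q+1}\le\Lambda$, and $y\mapsto a_y$ is continuous into $C^2(\overline\Omega)$. We show that the cut-off and the integer $k$ can be chosen so that
$$|G(v;a_y,0)-R_j(v,y)|\le\delta/2\qquad\text{on }X\times Y.\tag{8}$$

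By W1), the functional $u\mapsto\int W(u)$ is Lipschitz on bounded subsets of $L^{q+1}$, both over $\Omega$ and over $\Omega\times(0,1)$. By dominated convergence, a suitable cut-off makes $Z_0-Z$ as small as we wish in $L^{q+1}(\Omega\times(0,1))$, uniformly in $y$. Once the cut-off is fixed, periodic averaging gives
$$\int_\Omega W(a_y+v)\,dx\longrightarrow\int_\Omega\int_0^1W(Z_0(x,y,\theta)+v(x))\,d\theta\,dx\qquad(k\to\infty)$$
for every $y$ and every $v\in C(\overline\Omega)$. These functionals are equicontinuous in $(v,y)$ on bounded subsets of $L^{q+1}(\Omega)\times Y$. So the convergence is uniform on the compact set $X\times Y$. Together with (7), this proves (8).

Put $h_y=-\Delta a_y+W_{\rho_x}'(0)$. Since $S$ is convex and dense, a partition of unity on $Y$ gives a continuous map $y\mapsto\bar h_y\in S$ as close as we wish to $y\mapsto h_y$ in $L^2(\Omega)$. Choose it so that $\|\bar h_y-h_y\|_2\le1$ and
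$$g(v,y):=G(v;a_y,\bar h_y-h_y)$$
satisfies $|g-R_j|\le\delta$ on $X\times Y$. An integration by parts shows that $J_{\bar h_y}(a_y+v)-g(v,y)$ does not depend on $v\in H$.

The functions $f=R_j-\delta$ and $g$ satisfy H1)–H5) on $X\times Y$, since $f$ is affine in $y$. By a), $g_*\le-5\delta$. By b), for any $N-1$ points of $X$ there is a vertex $y^l$ such that $f(\cdot,y^l)>-3\delta$ at all of them. So Theorem 1.6 gives $y\in Y$ such that $g(\cdot,y)$ has at least $N$ global minimum points in $X$.

The minimum is negative, and $g(\cdot,y)>0$ outside $X$ by Step 1. Hence these points are global minimum points in $H$. Adding $a_y$ to them, we obtain $N$ global minimum points of $J_{\bar h_y}$. ∎

We can now prove Theorem 1.3. Apply Lemma 3.1 to $V(t)=W(t)+\frac{\lambda_1}2t^2$ and take $\rho_x=\rho$. The corresponding relaxed energy of $W$ is
$$R(v)=\frac12Q(v)+\int_\Omega\widetilde V_\rho(v).$$
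It is positive for $v\ne0$. Since $V_\rho''$ vanishes and has a local minimum at $0$, we have $\widetilde V_\rho(t)=O(t^4)$. Thus (2) holds with $m=4$ and $v_\tau=\tau\varphi$, and Proposition 3.2 gives the conclusion. ∎

## 4. Proof of Theorem 1.4

Fix an even $m\ge4$ such that $W$ is $m$-rough. By Proposition 3.2, it suffices to find, for every large $\lambda$, a relaxed energy of $\lambda W$ which is flat of order $m$. We first treat a quartic model.

Let $F$ be a smooth functional on $H$ such that $F(0)=0$, $F'(0)=0$, and $F''(0)$ is a positive multiple of $Q$. For small $|\tau|$, the implicit function theorem gives a unique small critical point $w(\tau)=\tau\varphi+O(\tau^2)$ of $F$ on the hyperplane $\{w:\tau(w)=\tau\}$. We call $r(\tau)=F(w(\tau))$ the *reduced function* of $F$. It is $O(|\tau|^3)$, and uniform convexity along these hyperplanes gives
$$F(w)\ge r(\tau)+c\|w-w(\tau)\|^2,\qquad\tau=\tau(w),\tag{9}$$
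near $0$. If $F$ depends smoothly on parameters, so does $r$, and (9) is locally uniform in the parameters.

**Lemma 4.1.** *Let $n\le3$. There are $A_0,\alpha_3,\dots,\alpha_{m-1}\in C_c^\infty(\Omega)$ such that the functionals*
$$F_\gamma(w)=\frac12Q(w)+\int_\Omega\Big(\frac12w^4+A_\gamma w^3\Big),\qquad A_\gamma=A_0+\sum_{l=3}^{m-1}\gamma_l\alpha_l,$$
*and their reduced functions $r_\gamma$ have the following properties:*

*a) $F_0(w)>0$ for $w\ne0$;*

*b) $r_0(\tau)=c\tau^m+O(|\tau|^{m+1})$ with $c>0$;*

*c) the map $\gamma\mapsto\big(r_\gamma^{(l)}(0)\big)_{l=3}^{m-1}$ has an invertible derivative at $0$.*

*Proof. Step 1: a functional with a curve of zeros.* Put $Dw=\varphi\nabla(w/\varphi)$. The classical ground state identity gives $\|Dw\|_2^2=Q(w)$. For a measurable vector field $e$ with $|e|\le1$, completing the square gives
$$\begin{aligned}I_e(w)&:=\frac12Q(w)+\int_\Omega\Big(\frac12w^4+w^2e\cdot Dw\Big)\\&=\frac12\int_\Omega\Big(|Dw+w^2e|^2+(1-|e|^2)w^4\Big)\ge0.\end{aligned}$$
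Since $n\le3$, $I_e$ is a continuous polynomial on $H$ and is sequentially weakly lower semicontinuous. Its cubic part has norm at most $C\|e\|_6$.

Let $\chi$ be the distance from $\partial\Omega$ for the metric $\varphi|dx|$, minus half of its maximum. Then $\chi$ is Lipschitz, $|\nabla\chi|=\varphi$ a.e., and $\chi(\overline\Omega)=[-d,d]$ for some $d>0$. From now on, $e=\nabla\chi/\varphi$. Writing $z=w/\varphi$, we have $I_e(w)=0$ if and only if $\nabla z=-z^2\nabla\chi$. Hence $I_e$ vanishes at
$$w_s=\frac{s\varphi}{1+s\chi},\qquad|s|<\frac1d.$$

Conversely, suppose $I_e(w)=0$. Then $\theta=\arctan z$ satisfies $\nabla\theta=-\sin^2\theta\,\nabla\chi$. So $\theta$ is locally Lipschitz and $|\nabla\theta|\le C|\theta|$. It therefore vanishes either everywhere or nowhere. In the second case, $\cot\theta-\chi$ is constant and $\cot\theta$ does not change sign, so the constant has modulus at least $d$. In both cases, $w=w_s$ for some $s$ in the interval $T=[-1/d,1/d]$, and $Q(w)=\int w^4$.

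*Step 2: a perturbation along the curve.* For $\alpha\in C_c^\infty(\{|\chi|<d/2\})$, write
$$\int_\Omega\alpha w_s^3=s^3\,\Theta_\alpha(s),\qquad\Theta_\alpha(s)=\int_\Omega\frac{\alpha\varphi^3}{(1+s\chi)^3}.$$
The functions $\Theta_\alpha$ form a dense subspace of $C^{m-3}(T)$. Indeed, by concentrating $\alpha$ at a point, we see that its closure contains $(1+st)^{-3}$ for all $|t|<d/2$. Differentiating in $t$ at $0$, we obtain all monomials in $s$. When approximating by elements of a dense subspace, finitely many continuous linear conditions can be imposed exactly. So we may also match the derivatives at $0$ up to order $m-3$.

Take $\zeta\in C_c^\infty((-1/d,1/d))$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. Approximating the smooth function $s^{m-3}-\zeta(s)s^{-3}\int w_s^4$ in the way just described, we find $\alpha$ such that
$$\zeta(s)\int_\Omega w_s^4+\int_\Omega\alpha w_s^3$$
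equals $s^m+O(|s|^{m+1})$ near $0$ and, by Taylor's formula, is at least $s^m/2$ on $T$. The first term is understood to be zero outside the support of $\zeta$. Choose also $\alpha_l$, for $3\le l<m$, with $\int\alpha_lw_s^3=s^l+O(|s|^{m+1})$. Put
$$\Gamma_\gamma(w)=\frac12Q(w)+\int_\Omega\Big(\frac12w^4+\Big(\alpha+\sum_l\gamma_l\alpha_l\Big)w^3\Big).$$
By Step 1, $\Gamma_0$ is positive at every non-trivial zero of $I_e$. Moreover,
$$\Gamma_\gamma(w_s)=\sum_{l=3}^{m-1}\gamma_ls^l+s^m+O(|s|^{m+1}).\tag{10}$$

*Step 3: conclusion.* Consider $I_e+\delta(\Gamma_\gamma+P)$, where $\delta$ and $\gamma$ are small and $P$ is a small continuous cubic form on $H$. For $\delta=0$, the curve $w(\tau)$ is $w_{s(\tau)}$ with $s(\tau)=\tau+O(\tau^2)$, and both $I_e$ and $I_e'$ vanish on it. So the reduced function has the form $\delta\,\tilde r(\tau;\delta,\gamma,P)$, where $\tilde r$ is smooth and
$$\tilde r(\tau;0,\gamma,0)=\Gamma_\gamma(w_{s(\tau)}).$$
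By (10), the Taylor coefficients of orders $3,\dots,m-1$ of this last function are an invertible linear function of $\gamma$. By the implicit function theorem, for small $(\delta,P)$ there is $\gamma=\gamma(\delta,P)$, tending to $0$ with $(\delta,P)$, for which these coefficients of $\tilde r$ vanish. Their derivative with respect to $\gamma$ remains invertible, and $\tilde r\ge\tau^m/2$ on a fixed neighbourhood of $\tau=0$.

For $\delta>0$, take $e_\delta\in C_c^\infty(\Omega;\mathbb R^n)$ with $|e_\delta|\le1$ and $\|e_\delta-e\|_6\le\delta^2$. Then $I_{e_\delta}=I_e+\delta P_\delta$ with $P_\delta\to0$. Put $\gamma_\delta=\gamma(\delta,P_\delta)$. By (9), for small $\delta$ the functional $I_{e_\delta}+\delta\Gamma_{\gamma_\delta}$ is positive on a fixed punctured neighbourhood of $0$.We show that it is positive on $H\setminus\{0\}$ for small $\delta$. Otherwise, it is non-positive at points $u_\delta\ne0$ along a sequence $\delta\to0$. Since $I_{e_\delta}\ge0$, we have $\Gamma_{\gamma_\delta}(u_\delta)\le0$. So $u_\delta$ is bounded in $H$ and $I_e(u_\delta)\to0$. Any weak cluster point $u$ satisfies $I_e(u)=0$ and $\Gamma_0(u)\le0$, so that $u=0$. The inequality $\Gamma_{\gamma_\delta}(u_\delta)\le0$ now gives $Q(u_\delta)\to0$. Thus $u_\delta\to0$ strongly, a contradiction.

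Fix such a $\delta$. Since
$$\int_\Omega w^2e_\delta\cdot Dw=-\int_\Omega\frac{\operatorname{div}(\varphi^3e_\delta)}{3\varphi^3}\,w^3,$$
the functional $F_0=(I_{e_\delta}+\delta\Gamma_{\gamma_\delta})/(1+\delta)$ has the required form, and a), b), c) hold. ∎

We now realize this model as a scaling limit of relaxed energies. Since $W\notin C^\infty$, the distributions $1,W'',W''',W^{(4)}$ are linearly independent. So there are $\sigma_2,\sigma_3,\sigma_4\in C_c^\infty(\mathbb R)$ with integral zero such that
$$\frac{d^k}{dt^k}\Big|_{t=0}\int_{\mathbb R}W(a+t)\sigma_l(a)\,da=\begin{cases}1&\text{if }k=l,\\0&\text{if }k\ne l,\end{cases}\qquad k,l\in\{2,3,4\}.$$

Take the density given by Lemma 3.1 for $V=W$, add a small positive multiple of $\sigma_4$, and call the result $\rho$. Then
$$W_\rho''(0)=W_\rho'''(0)=0,\qquad W_\rho^{(4)}(0)>0,\qquad\widetilde W_\rho(t)>0\quad(t\ne0).$$
The last inequality persists near $0$ because the added term is positive there. It persists for large $|t|$ by (1), and on the remaining compact set by continuity.

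Put $\kappa=\lambda^{-1/2}$, $\beta=\big(12/W_\rho^{(4)}(0)\big)^{1/2}$, and
$$\rho_x=\rho-\lambda_1\kappa^2\sigma_2+6\beta^{-1}\kappa A_\gamma(x)\sigma_3.$$
For small $\kappa$ and $\gamma$, this defines a relaxed energy $R$ of $\lambda W$. By Taylor's formula,
$$F_{\gamma,\kappa}(w):=\frac{R(\beta\kappa w)}{\beta^2\kappa^2}=\frac12Q(w)+\int_\Omega U(x,w)\,dx,$$
where
$$U(x,w)=A_\gamma(x)w^3+\frac{\beta^2w^4}6\int_0^1(1-\theta)^3\,W_{\rho_x}^{(4)}(\theta\beta\kappa w)\,d\theta.$$
The function $U$ is smooth in $(x,w,\gamma,\kappa)$, also at $\kappa=0$, and $F_{\gamma,0}=F_\gamma$. Moreover, uniformly for small $\gamma$ and $\kappa$,
$$U\ge cw^2-C,\qquad U_{ww}\ge-C(|w|+w^2).\tag{11}$$

To see this, fix $t_0>0$ such that $W_\rho^{(4)}>0$ on $[-t_0,t_0]$. If $|\beta\kappa w|\le t_0$, then $U\ge cw^4-C|w|^3$ and $U_{ww}\ge-C|w|$. For $|t|\ge t_0$, (1) and continuity give $\widetilde W_{\rho_x}(t)\ge ct^2$ and $W_{\rho_x}''(t)\ge-C$. So, if $|\beta\kappa w|\ge t_0$, then $U\ge c\kappa^{-2}w^2$ and $U_{ww}\ge-C\kappa^{-2}\ge-Cw^2$.

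By Schauder theory and the implicit function theorem, the curve $w(\tau)$ for $F_{\gamma,\kappa}$ can be constructed in $C^{2,1/2}(\overline\Omega)\cap H$. It depends smoothly on $(\tau,\gamma,\kappa)$, and so does the reduced function $r$. For $\kappa=0$, they coincide with those of $F_\gamma$.

Inequality (9) holds on a neighbourhood of $0$ in $H$ which is independent of small $\gamma,\kappa$. Indeed, let $\tau=\tau(w)$ and $z=w-w(\tau)$, so that $\tau(z)=0$. By (11) and the embedding $H\subset L^4$,
$$F_{\gamma,\kappa}(w)-r(\tau)\ge\frac12Q(z)-C\int_\Omega(|\tau|+|z|+z^2)z^2\ge c\|z\|^2.$$

By b) and c) of Lemma 4.1, there is $\gamma(\kappa)\to0$ such that all derivatives of $r$ of order less than $m$ vanish at $0$, and $r(\tau)\ge c\tau^m$ on a fixed neighbourhood of $0$. Thus $F_{\gamma(\kappa),\kappa}$ is positive on a fixed punctured neighbourhood of $0$ in $H$.

Suppose that $F_{\gamma(\kappa),\kappa}(u_\kappa)\le0$ with $u_\kappa\ne0$ along a sequence $\kappa\to0$. By (11), $u_\kappa$ is bounded, so we may assume that $u_\kappa\to u$ weakly and a.e. Fatou's lemma gives $F_0(u)\le0$, whence $u=0$. It then also gives $\liminf\int_\Omega U(x,u_\kappa)\ge0$. Therefore $Q(u_\kappa)\to0$ and $u_\kappa\to0$ strongly, a contradiction.

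Hence, for every large $\lambda$, the relaxed energy $R$ is flat of order $m$, with $v_\tau=\beta\kappa\,w(\tau/(\beta\kappa))$. Proposition 3.2 completes the proof. ∎

## 5. Proof of Theorem 1.5

Here $\lambda_1=1$ and the second eigenvalue is $4$. Write $\lambda=1+\eta$, where $0<\eta\le\eta_0\le1/4$, and put $G(t)=\lambda(p-1)|t|^{p-2}$. Since $3<p\le4$, the function $G$ is $C^1$ and has the following properties:

- $G'$ is increasing, and its difference quotients on $[-2,2]$ are at least some $c_0>0$;
- $G(t)\ge1$ for $|t|\ge1$;
- $(G')^2\le\epsilon+C_\epsilon G$ for every $\epsilon>0$.

All constants are independent of $h$ and $\eta$. The functional $J_h$ is $C^3$ on $H$, and
$$J_h''(u)[z,z]=Q(z)-\eta\|z\|_2^2+\int_\Omega G(u)z^2.$$
If $\tau(z)=0$, this is at least $\frac12\|z\|^2\ge2\|z\|_2^2$. So $J_h$ has a unique minimum point $u(s)$ on each hyperplane $\tau(u)=s$, and $s\mapsto u(s)$ is $C^2$. Put $r(s)=J_h(u(s))$ and $\psi=\dot u(s)$. Differentiating the equation for $u(s)$, we obtain
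$$r''=J_h''(u)[\psi,\psi],\qquad r'''=\int_\Omega G'(u)\psi^3,\qquad\|\dot\psi\|_2\le\frac12\|G'(u)\psi^2\|_2.$$

Consider a point $s$ where $r''(s)\le\eta_0$. Since $\tau(\psi)=1$, we have
$$\frac12\|\psi-\varphi\|^2+\int_\Omega G(u)\psi^2\le2\eta_0.$$
It follows that
$$\|\psi\|_\infty\le C,\qquad\int_{\{|u|\le1\}}\psi^2\ge\frac12,\qquad\|G'(u)\psi^2\|_2^2\le C(\epsilon+C_\epsilon\eta_0).$$

Let $d_t=(u(s+t)-u(s))/t$. Then $d_t=\psi+O(t)$ uniformly in $x$. Therefore, as $t\to0$,
$$\frac{r'''(s+t)-r'''(s)}t=\int_\Omega\frac{G'(u+td_t)-G'(u)}t\,d_t^3+3\int_\Omega G'(u)\psi^2\dot\psi+o(1).$$
The first integrand is non-negative, and for small $t$ it is at least $c_0d_t^4$ where $|u|\le1$. So the lower limit of the left-hand side is at least
$$\frac{c_0}{4\pi}-\frac32\|G'(u)\psi^2\|_2^2.$$
Choose $\epsilon$ small and then $\eta_0$ small. Then, on every interval where $r''\le\eta_0$, the function $r'''$ is strictly increasing and $|r'''|\le1$.

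If $v$ is the difference of two critical points of $J_h$, then subtracting the two equations and testing with $v$ gives $c\|v\|_p^p\le\eta\|v\|_2^2$. Hence $\|v\|_2<\eta_0$ if $\eta$ is small enough.

Now suppose that $J_h$ has three global minimum points $u(s_1),u(s_2),u(s_3)$, with $s_1<s_2<s_3$. Then $s_3-s_1<\eta_0$. In $[s_1,s_3]$, the function $r'$ has at least five zeros, so $r''$ has at least four. Starting from one of them and using the bound on $r'''$, we see that $r''<\eta_0$ throughout $[s_1,s_3]$. So $r''$ is strictly convex there and has at most two zeros, a contradiction. ∎
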